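# Iterative learning from arbitrary initial hypotheses: cancellative classes and the need for coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative learner computes each hypothesis from the previous one and a single example. Lange and Grieser introduced a variant in which the learner has to succeed from every initial hypothesis, and they regarded it as a model in which coding data into hypotheses is of no use. We ask how much can be learnt from text in this model, and whether coding really plays no role.

First, we show that a class over a finite domain is learnable if and only if it is cancellative, i.e., no concept includes the symmetric difference of two distinct concepts. Hence the largest learnable classes on $n$ points have $(3/2)^{n-o(n)}$ members. The criterion extends to recursively generable classes of finite concepts and, slightly modified, to all finite classes.

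Second, we show that coding is indispensable. A learner with at most $2^{n/200}$ synonymous final hypotheses per concept identifies exponentially fewer concepts. For concepts of a fixed size $k$ and large $n$, we determine the optimum exactly when $o(n)$ synonyms are allowed. For large $k$, reaching the unrestricted optimum takes $n^{\Theta(k)}$ synonyms.

## 1 Introduction

In Gold's [8] model of inductive inference, a learner reads an enumeration of a target concept and has to settle on a correct description of it. Wiehagen's [19] iterative learners do so without access to past examples. Whatever they want to remember must be kept in the current hypothesis. The usual device is coding: the hypothesis space offers many synonyms for a concept, and the choice among them stores data.

Motivated by case-based reasoning, Lange and Grieser [12] required an iterative learner to succeed from every initial hypothesis. Such a learner is self-stabilizing in the sense of Dijkstra [4]. If every example is repeated infinitely often, exactly the inclusion-free indexable classes are learnable in this way [12, Theorem 5]. For ordinary texts, they obtained separations but no characterization. For instance, the three two-element subsets of a three-element set cannot be learnt [12, Theorem 8]. They also argued that coding loses its meaning in their model, because any code might be left over from another learning task.

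This suggests the following question. *How many concepts over $n$ points can be learnt from arbitrary initial hypotheses, and does the answer depend on coding?* With a fixed initial hypothesis there is nothing to ask. A learner that conjectures the set of examples seen so far identifies all concepts over a finite domain and uses no synonyms.

First, we determine the learnable classes. Over a finite domain, they are exactly the cancellative families of extremal set theory (cf. Theorems 1 and 2, and Theorem 3 for infinite classes). By results of Frankl and Füredi [7] and Tolhuizen [18], their maximum size is $(3/2)^{n-o(n)}$ (cf. Corollary 5).

Second, we study what coding contributes. There is an obvious learner without synonyms: split the domain into attributes and keep the latest value of each. It identifies about $3^{n/3}$ concepts, or about $(n/k)^k$ concepts of size $k$. Erdős and Katona [10] and Bollobás [2], respectively, conjectured that these classes are the largest cancellative ones. Shearer [17] refuted both conjectures. We prove that Bollobás's conjecture becomes true, for every $k$ and large $n$, for classes learnable with $o(n)$ synonyms per concept (cf. Theorem 10). We also bound the gain from $n^a$ synonyms (cf. Theorem 11) and show that the growth rate $3/2$ requires exponentially many (cf. Theorem 8). So, over finite domains, coding is superfluous in the basic model and essential in the modified one.

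For a fixed initial hypothesis, redundant hypothesis spaces were studied by Lange and Zeugmann [13] and by Jain, Moelius and Zilles [9]. Kleinberg *et al.* [11] exhibit three languages that cannot be learnt iteratively if these three are the only hypotheses. Those results show that synonyms or auxiliary hypotheses can be necessary. Our bounds quantify the need, and they allow arbitrary auxiliary hypotheses and non-computable learners. On the combinatorial side, the closest results are the hypergraph Mantel theorems of Chao and Yu [3] and Liu [14], and the gap between recovering and cancellative pairs (cf. Mond *et al.* [15], Fang and Huang [6]). Section 4 indicates what we borrow.

## 2 Preliminaries

We write $A\triangle B$ for the symmetric difference of $A$ and $B$, and $\log$ for the binary logarithm. Shannon entropy is denoted by $\mathrm H$ and the binary entropy function by $\mathrm H_2$.

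A concept is a non-empty subset of a recursively enumerable domain $\mathcal X$. A class $\mathcal C$ of concepts is indexable if it has an enumeration with uniformly decidable membership. It is *$k$-uniform* if all its concepts have $k$ elements, and it is a class *on $n$ points* if $|\mathcal X|=n$. A text for $c$ is an infinite sequence whose range is $c$.

### 2.1 Iterative learning from arbitrary initial hypotheses

A hypothesis space is a uniformly decidable sequence $(h_q)_{q\in\mathbb N}$ of concepts, which need not belong to the target class. An iterative inductive inference machine (abbr. IIM) is a computable map $M:\mathbb N\times\mathcal X\to\mathbb N$. When started in $q_0$ on the text $x_0,x_1,\ldots$, it produces the hypotheses $q_{i+1}=M(q_i,x_i)$. We use finite objects as hypotheses. Numbers that encode no such object are treated like some fixed one.

**Definition 1** (Lange and Grieser [12]). *$M$ identifies $\mathcal C$ iff, for every $c\in\mathcal C$, every text for $c$ and every initial hypothesis, $M$ converges to some $q$ with $h_q=c$. The collection of indexable classes identified by some iterative IIM in some hypothesis space is denoted by $It^vTxt$.*

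**Definition 2.** *Let $M$ identify $\mathcal C$. A name of $c\in\mathcal C$ is a hypothesis to which $M$ converges on some text for $c$ from some initial hypothesis. The redundancy of $M$ is the supremum, over $c\in\mathcal C$, of the number of names of $c$.*

Redundancy $\rho$ permits $\log\rho$ bits of code in a final hypothesis. Intermediate hypotheses are not restricted. Redundancy 1 is a form of order independence (cf. Blum and Blum [1]), and it holds whenever the hypothesis space is one-one.

**Proposition 1** ([12, Observation 1]). *If $M$ identifies $\mathcal C$, then every $e\in\mathcal C$ has a name $\ell(e)$ such that $M(\ell(e),x)=\ell(e)$ for all $x\in e$.*

### 2.2 Cancellative classes

A set is *covered* if it is a subset of some concept in $\mathcal C$. We put
$$N(S)=\{v\notin S\mid S\cup\{v\}\text{ is covered}\}.$$

**Definition 3.** *$\mathcal C$ is cancellative iff there are no distinct $c,d\in\mathcal C$ such that $c\triangle d$ is covered. $\mathcal C$ is weakly cancellative iff no concept includes another one and there are no distinct $c,d\in\mathcal C$ such that $c\triangle d$ is finite and covered.*

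For classes of finite concepts the two notions agree, since $c\subset d$ implies $c\triangle d\subseteq d$. Cancellativity means that, for each concept $e$, every concept $d$ is determined by $d\setminus e$.

A family is intersecting if no two of its members are disjoint. We use the following known results.

**Proposition 2.**

(a) *A cancellative class on $n$ points has at most $(3/2)^n$ members* (Frankl and Füredi [7]; for this form, see [6]).

(b) *For $1\le k\le n$, some $k$-uniform cancellative class on $n$ points has at least $0.28\cdot2^{-k}\binom nk$ members* (Tolhuizen [18]; cf. [6, Section 3]).

(c) *For $i\le k/2$, an intersecting family of $i$-subsets of a $k$-set has at most $\frac ik\binom ki$ members* (Erdős, Ko and Rado [5]).

Given a partition of $\mathcal X$ into $k$ non-empty parts, the *attribute class* consists of all transversals, i.e., all sets with exactly one point in each part. It is identified with redundancy 1: on input $x$, replace the point in the part of $x$ by $x$. An attribute class is *balanced* if the part sizes differ by at most one. On $n$ points, it then has
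$$t_k(n)=\prod_{i=0}^{k-1}\left\lfloor\frac{n+i}k\right\rfloor$$
members, and unbalanced ones have fewer.

## 3 Learning with unrestricted redundancy

We begin with a necessary condition, which generalizes the three-concept example from [12].

**Theorem 1.** *Every class in $It^vTxt$ is weakly cancellative.*

*Proof.* Let $M$ identify $\mathcal C$. As noted in [12], there are no concepts $c\subset e$, since $M$ would never leave $\ell(e)$ on a text for $c$.

Suppose that $c\ne d$ and that $c\triangle d$ is a finite subset of a concept $e$. Then $c\cap d\neq\emptyset$, for otherwise $c\subset e$. Let $t$ be a text for $c\cap d$. Prefixing $t$ with a list of $c\setminus d$ gives a text for $c$, and prefixing it with a list of $d\setminus c$ gives a text for $d$. When started in $\ell(e)$, $M$ ignores both prefixes. Hence it has the same limit on both texts, a contradiction. ∎

For the converse, the learner cuts its input into maximal covered stretches. It does not know where the current text began, but that text can meet at most two stretches.

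**Theorem 2.** *A finite indexable class $\mathcal C$ belongs to $It^vTxt$ iff it is weakly cancellative. In this case, if all concepts have at most $k$ elements, redundancy $2^k|\mathcal C|$ suffices.*

*Proof.* By Theorem 1, only sufficiency remains. The hypotheses are the pairs $(e,V)$ with $e\in\mathcal C$ and $\emptyset\ne V\subseteq\mathcal C$. Say that $d\in V$ *fits* $(e,V)$ if $d\setminus\bigcap V$ is a finite subset of $e$. If $d$ and $d'$ both fit, then $d\triangle d'$ is a finite subset of $e$, so $d=d'$. Let $(e,V)$ describe the fitting concept if there is one, and $e$ otherwise. This assignment is a finite table.

**IIM $M$:** "On input $(e,V)$ and $x$, apply the first rule that is applicable.

(A) If some member of $V$ contains $x$, output $(e,\{d\in V\mid x\in d\})$.

(B) If some member of $\mathcal C$ contains $x$, output $(e',\{d\in\mathcal C\mid x\in d\})$, where $e'$ is the first member of $V$.

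(C) Output $(e,V)$."

Consider a text for $d\in\mathcal C$. Rule (C) is never used. After an application of (B), $d$ belongs to $V$ forever, so (B) is used at most once. Since (A) can only shrink $V$, the learner converges, say to $(e,V)$.

*Case 1.* Rule (B) is never used.

Then every member of $V$ includes $d$. Hence $V=\{d\}$, and $d$ fits.

*Case 2.* Rule (B) is used once.

The finitely many examples read before that step lie in $e$. All other examples lie in $\bigcap V$. Hence $d$ fits.

In both cases, $V=\{c\in\mathcal C\mid S\subseteq c\}$ for some $S\subseteq d$. This gives the bound on the redundancy. ∎

If computability is ignored, the same proof works for every countable class of finite elasticity (cf. Motoki *et al.* [16]). One admits only sets $V=\{c\in\mathcal C\mid S\subseteq c\}$ with $S$ finite, and finite elasticity guarantees that $V$ stabilizes.

For infinite classes, it may be undecidable whether a finite set is covered. The next learner avoids this test. A class $(c_j)_{j\in\mathbb N}$ of finite concepts is *recursively generable* if a complete list of $c_j$ can be computed from $j$.

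**Theorem 3.** *A recursively generable class of finite concepts belongs to $It^vTxt$ iff it is cancellative.*

*Proof.* Again, only sufficiency remains. The hypotheses are the finite sequences $\sigma$ over $\mathcal X$. With each $\sigma$ we associate at most one *active* concept, a set $I(\sigma)$ of ignored elements, and a set $S_d(\sigma)\subseteq d$ for every concept $d$. For the empty sequence, no concept is active and all sets are empty. For $\sigma x$, use the first applicable rule.

(A) If $c$ is active at $\sigma$ and $x\in c$, then $c$ stays active and $I(\sigma x)=I(\sigma)\cup\{x\}$.

(B) If $S_{c_j}(\sigma)\cup\{x\}=c_j$ for some $j\le|\sigma|$, then the first such $c_j$ becomes active and $I(\sigma x)=\{x\}$.

(C) No concept is active and $I(\sigma x)=\emptyset$.

Furthermore, set
$$S_d(\sigma x)=\begin{cases}(I(\sigma x)\cap d)\cup S_d(\sigma)\cup\{x\},&\text{if }x\in d,\\ I(\sigma x)\cap d,&\text{otherwise.}\end{cases}$$
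Let $\sigma$ describe its active concept, or $c_0$ if there is none. Define $M(\sigma,x)=\sigma$ if $x\in I(\sigma)$, and $M(\sigma,x)=\sigma x$ otherwise. All of this is computable.

Call $d$ *full* at $\sigma$ if $S_d(\sigma)=d$. An active concept is full and includes $I(\sigma)$. A *block* consists of a position at which (B) applies and the immediately following positions at which (A) applies.

*Claim.* At most one concept is full at $\sigma=x_1\ldots x_m$.

Suppose that $c\neq d$ are both full, and write $I_j=I(x_1\ldots x_j)$. All elements of $c\cup d$ occur in $\sigma$. Let $l$ be the last position with $x_l\notin c\cap d$, say $x_l\notin d$. For $j\ge l$ we have $I_j\subseteq I_l\cup(c\cap d)$. Since $S_d$ is reset at position $l$, it follows that $d\setminus c\subseteq I_l$.

As $d\setminus c\neq\emptyset$, position $l$ lies in a block, and this block has a position $l'\le l$ with $x_{l'}\notin c$. There, $S_c$ is reset. It stays within $I_l$ up to position $l$, and within $I_l\cup(c\cap d)$ afterwards. Thus $c\triangle d\subseteq I_l$. But $I_l$ is covered, which proves the claim.

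Now run $M$ on a text for $d$ from any hypothesis. By induction, every example read so far lies in $S_d(\sigma)$, where $\sigma$ is the current hypothesis. So $d$ is full from some point on, and then only $d$ can be active. While no concept is active, $\sigma$ grows in every step, and so (B) eventually applies. Once $d$ is active it stays active, and each mind change enlarges $I(\sigma)\subseteq d$. Hence $M$ converges to a description of $d$. ∎

Some assumption on the class is needed. If informants are viewed as texts of labelled examples, every class becomes cancellative, but [12, Observation 14] gives one that is not learnable. Finiteness of the concepts alone does not suffice either.

**Observation 4.** *Some cancellative indexable class of concepts with at most two elements does not belong to $It^vTxt$.*

*Proof.* Let $(M_j,f_j)_{j\in\mathbb N}$ enumerate all pairs of partial recursive functions, regarded as a learner and a membership test for its hypotheses. Take distinct points $u_j,w_j,y_{j,s}$. Run $M_j$ from hypothesis $0$ on $u_j,w_j,w_j,\ldots$ and search for an output $q$ with $M_j(q,w_j)=q$ and $f_j(q,u_j)=0$. If the search halts in step $s$, put $\{w_j,y_{j,s}\}$ and $\{u_j,w_j\}$ into the class. Otherwise, put in $\{w_j\}$.

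The class is cancellative. To index it, let $c_j$ consist of $w_j$ and, if the search halts in step $s$, of $y_{j,s}$. Let $c_{j,s}=\{u_j,w_j\}$ if the search halts in step $s$, and $c_{j,s}=c_j$ otherwise.

Suppose that $M_j$ identifies the class. The search must halt, for otherwise $M_j$ fails on $\{w_j\}$ from the hypothesis $M_j(0,u_j)$. But then $M_j$ fails on $\{u_j,w_j\}$. ∎

Theorem 2 and Proposition 2, with $k=\lfloor n/3\rfloor$, answer the first half of our question.

**Corollary 5.** *The maximum size of a class on $n$ points in $It^vTxt$ lies between $\Omega((3/2)^n/\sqrt n)$ and $(3/2)^n$. Redundancy $3^n$ suffices to attain it.*

## 4 Learning with bounded redundancy

In this section, all concepts are finite, and no lower bound uses the computability of $M$. For each finite $S\neq\emptyset$, fix a text $t_S$ for $S$. Let $\lim(q,S)$ be the hypothesis to which $M$ converges on $t_S$ when started in $q$, if it exists.

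Our bounds rest on the following fact. When $M$ moves from a concept $e$ to a concept $c$, the name it chooses for $c$ must retain information about $e$.

**Lemma 6.** *Let $M$ identify $\mathcal C$, let $c,e\in\mathcal C$, and let $B\neq\emptyset$ satisfy $c\setminus e\subseteq B\subseteq c$.*

(a) *The hypothesis $q=\lim(\ell(e),B)$ exists and is a name of $c$.*

(b) *If $B\subseteq d\in\mathcal C$ and $S\ne\emptyset$ satisfies $d\setminus(e\cup B)\subseteq S\subseteq d$, then $\lim(q,S)$ exists and is a name of $d$.*

*Proof.* A list of $c\cap e$ followed by $t_B$ is a text for $c$. When started in $\ell(e)$, $M$ ignores the list. This proves (a).

For (b), take a list of $d\cap e$, then a prefix of $t_B$ that exhausts $B$ and leads from $\ell(e)$ to $q$, and then $t_S$. This is a text for $d$. When started in $\ell(e)$, $M$ begins to read $t_S$ in hypothesis $q$. ∎

Already very small classes require coding, and every additional synonym helps.

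**Observation 7.** *For every $m\ge1$, there is a class of $2m+1$ concepts that is identifiable with redundancy $m$, but not with smaller redundancy.*

*Proof.* Take $c=\{u,w\}$ and, for $1\le i\le m$, the concepts $e_i=\{u,u',v_i\}$ and $d_i=\{w,w',v_i\}$. For the upper bound, use the attribute learner for the parts $\{u,w'\}$, $\{u',w\}$ and $\{v_1,\ldots,v_m\}$, and let each hypothesis $\{u,w,v_i\}$ describe $c$.

Conversely, by Lemma 6, $q_i=\lim(\ell(e_i),\{w\})$ is a name of $c$, and $\lim(q_i,\{w'\})$ is a name of $d_i$. Hence the $q_i$ are distinct. ∎

Next, we show that coding changes the growth rate in Corollary 5. The proof samples concepts that are conditionally independent given a random set, a device also used by Fang and Huang [6].

**Theorem 8.** *There are $\gamma<3/2$ and $n_0$ such that every class on $n\ge n_0$ points that is identified with redundancy at most $2^{n/200}$ has at most $\gamma^n$ members.*

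*Proof.* Otherwise, there is a sequence of classes with $n\to\infty$, size $|\mathcal C|=(3/2)^{n-o(n)}$ and redundancy $\rho\le2^{n/200}$. They are cancellative by Theorem 1. Losing a factor of at most $n$, we may assume that $\mathcal C$ is $k$-uniform for some $k=k(n)$.

*Claim 1.* $k=n/3+o(n)$.

This is the counting argument of [7]. Fix a concept $e$ inside a set $U$. Every concept inside $U$ is determined by its part in $U\setminus e$, so $U$ includes at most $2^{|U|-k}$ concepts. Taking $U=\mathcal X$ shows that $2k\le n$ for large $n$. Averaging over all $U$ of size $2k$ gives
$$|\mathcal C|\le 2^k\binom nk\Big/\binom{2k}k=2^{\,n\mathrm H_2(k/n)-k+o(n)}.$$
The function $\mathrm H_2(x)-x$ has its unique maximum $\log(3/2)$ at $x=1/3$. This proves Claim 1.

For $1\le b<k$, consider the following experiment. Choose $c\in\mathcal C$ uniformly, choose a uniform $b$-subset $B$ of $c$, and put $A=c\setminus B$. Then choose, independently, a uniform concept $d\supseteq B$ and a uniform concept $e\supseteq A$. Put $j=|d\setminus c|$ and $r=|(d\cap e)\setminus c|$. With entropy measured in bits, define
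$$\Delta_b=\log\binom nb-\mathrm H(B)\ge0,$$
$$G_b=\log\binom nb-2\log\binom kb-\log|\mathcal C|+(n-k)\log\tfrac43+k\log3-b.$$

*Claim 2.* The following inequalities hold:
$$\Delta_b+\mathrm E[r]\log3\le\log\rho+G_b+O(\log n),\tag{1}$$
$$\Delta_b\le G_b+O(\log n).\tag{2}$$

Given $B$, the concepts $c$ and $d$ are independent and have the same distribution. Therefore
$$\mathrm H(d,B\mid c)=\log\binom kb+\mathrm H(c\mid B)=\log|\mathcal C|+2\log\binom kb-\mathrm H(B).\tag{3}$$

Let $R=d\setminus(c\cup e)$, a set of size $j-r$. Since $c\setminus e\subseteq B\subseteq c\cap d$, Lemma 6(a) shows that $q=\lim(\ell(e),c\cap d)$ is a name of $c$. The triple $(c,q,R)$ determines $d$. Indeed, if $R\ne\emptyset$, then $\lim(q,R)$ is a name of $d$ by Lemma 6(b). If $R=\emptyset$, then $c\triangle d\subseteq e$, so $d=c$.

Given $c$, we can thus describe $(d,B)$ by specifying $q$, $j$, $r$, the set $R\subseteq\mathcal X\setminus c$, and the set $B\subseteq c\cap d$, in this order. Hence
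$$\mathrm H(d,B\mid c)\le\log\rho+O(\log n)+\mathrm E\log\left[\binom{n-k}{j-r}\binom{k-j}b\right].$$
Apply $\binom mi\le(1+s)^ms^{-i}$ with $s=1/3$ to the first binomial coefficient and with $s=2$ to the second. Their product is at most $(4/3)^{n-k}3^{k-r}2^{-b}$. Together with (3), this yields (1).

By cancellativity, $d$ is also determined by $c$ and $d\setminus c$. The same computation, without $q$ and with $d\setminus c$ in place of $R$, yields (2). This proves Claim 2.

We have $\mathrm H_2(1/9)=2\log3-8/3$ and $\mathrm H_2(1/3)=\log3-2/3$. For $b=n/9+o(n)$, it follows that
$$\frac{G_b}n\longrightarrow \mathrm H_2(\tfrac19)-\tfrac23\mathrm H_2(\tfrac13)-\log\tfrac32+\tfrac23\log\tfrac43+\tfrac13\log3-\tfrac19=0.\tag{4}$$

*Claim 3.* For some $b=n/9+o(n)$, we have $\mathrm E[r]\ge\frac14\mathrm E|e\setminus c|-o(n)$.

Let $Z_1,\ldots,Z_k$ list $c$ in uniformly random order. Then
$$\Delta_{b+1}-\Delta_b=\log(n-b)-\mathrm H(Z_{b+1}\mid Z_1,\ldots,Z_b).$$
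This is the expected relative entropy of the distribution $v\mapsto\Pr[v\in d\mid B]/(k-b)$ with respect to the uniform distribution on $\mathcal X\setminus B$.

Let $b_0=\lfloor k/3\rfloor$. By (2) and (4), $\Delta_{b_0}=o(n)$. Put $w=\lceil\sqrt{n(1+\Delta_{b_0})}\,\rceil=o(n)$. Some $b$ with $b_0-w\le b<b_0$ satisfies $\Delta_{b+1}-\Delta_b\le\Delta_{b_0}/w=o(1)$. Since $(k-b)/(n-b)\to1/4$, Pinsker's inequality gives
$$\mathrm E\sum_{v\notin B}\left|\Pr[v\in d\mid B]-\tfrac14\right|=o(n).$$
By conditional independence, $\mathrm E[r]=\mathrm E\sum_{v\notin c}\Pr[v\in d\mid B]\Pr[v\in e\mid A]$. Claim 3 follows.

*Claim 4.* For this $b$, we have $\mathrm E|e\setminus c|\ge n/60-o(n)$.

On the one hand,
$$\mathrm H(e\mid c,B)=\mathrm H(c\mid A)\ge\log|\mathcal C|+\log\binom kb-\log\binom n{k-b}.$$
Divided by $n$, the right side tends to $\log\frac32+\frac13\mathrm H_2(\frac13)-\mathrm H_2(\frac29)>0.126$.

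On the other hand, $c$ and $e\setminus c$ determine $e$. By subadditivity and concavity, $\mathrm H(e\mid c,B)\le(n-k)\mathrm H_2(\xi)$, where $\xi=\mathrm E|e\setminus c|/(n-k)$. So $\mathrm H_2(\xi)>0.18$ for large $n$. As $\mathrm H_2(1/40)<0.17$, we get $\xi>1/40$. This proves Claim 4.

Finally, (1), (4) and Claims 3 and 4 give $\log\rho\ge\frac{\log3}{240}n-o(n)$. This exceeds $n/200$ for large $n$, a contradiction. ∎

For concepts of a fixed size, we can say much more. Call concepts $c,d,e$ a *tent* if $c\subseteq d\cup e$ and $d\cap e\not\subseteq c$. Chao and Yu [3] showed that a $k$-uniform class without tents has at most $(n/k)^k$ members, and Liu [14] obtained the exact maximum for large $n$. Learnable classes may contain tents, even with redundancy 1 (take $m=1$ in Observation 7). However, Lemma 6 limits the number of points of a typical $e$ that can lie in some $(d\cap e)\setminus c$. We combine this with the sequence of conditional entropies used in [3].

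**Lemma 9.** *Fix integers $k\ge2$ and $0\le a\le k$, and let $\theta=\sum_{i=1}^{k-1}\min\{1,a/i\}$. Consider a sequence of $k$-uniform classes $\mathcal C$ on $n\to\infty$ points that are identified with redundancy $\rho=o(n^{a+1})$.*

(a) *For every fixed $\lambda\in(0,1]$,*
$$\frac{k!\,|\mathcal C|}{n^k}\le\lambda^{-\theta}\prod_{i=1}^{k-1}\left(\frac ik+\lambda\right)+o(1).$$

(b) *If $a=0$ and $|\mathcal C|\ge(1-o(1))(n/k)^k$, then some $c\in\mathcal C$ satisfies $\sum_{x\in c}|N(c\setminus\{x\})|\ge(1-o(1))n$.*

*Proof.* Choose $\varepsilon\to0$ so slowly that $\rho=o(\varepsilon^{a+2}n^{a+1})$. As long as some covered set $S$ with $|S|<k$ lies in fewer than $\varepsilon n^{k-|S|}$ concepts, delete these concepts. Each $S$ is used at most once, so at most $k\varepsilon n^k=o(n^k)$ concepts are lost. It suffices to prove both assertions for the remaining class, and we may assume that it is non-empty. From now on, every covered set $S$ lies in at least $\varepsilon n^{k-|S|}$ concepts.

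For $c\in\mathcal C$ and a non-empty proper subset $A$ of $c$, put
$$P(c,A)=N(c\setminus A)\setminus N(A).$$
For $1\le i<k$, let $p_i$ be the average of $|P(c,A)|/n$ over all $c\in\mathcal C$ and all $i$-subsets $A$ of $c$.

*Claim 1.* For $i\le k/2$, we have $p_i\le i/k$ and $p_i+p_{k-i}\le1$.

Let $A,A'\subset c$ be disjoint and let $v\in P(c,A')$. Since $A\subseteq c\setminus A'$, we have $v\in N(A)$, and thus $v\notin P(c,A)$. Hence, for fixed $c$ and $v$, the family $\{A\mid v\in P(c,A)\}$ is intersecting. Proposition 2(c) gives the first inequality. The second holds because this family contains no set together with its complement in $c$.

*Claim 2.* Fix $c$ and $A$ with $|A|=i$. Choose a uniform concept $e\supseteq c\setminus A$, and then a uniform point $v$ among the $i$ points of $e$ outside $c\setminus A$. Then $\Pr[v\notin P(c,A)]\le\min\{1,a/i\}+o(1)$, uniformly in $c$ and $A$.

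We may assume that $i>a$. As $v\in N(c\setminus A)$, we have to bound $\Pr[v\in N(A)]$. For a name $q$ of $c$, let $Y(q)$ be the set of all $y\in N(A)$ such that $\lim(q,d\setminus\{y\})$ is a name of $d$ for every concept $d\supseteq A\cup\{y\}$.

For fixed $q$, such a pair $(y,d)$ is determined by $d\setminus\{y\}$, which is a $(k-1)$-set including $A$. There are at most $n^{k-1-i}$ such sets, while each $y\in Y(q)$ occurs in at least $\varepsilon n^{k-1-i}$ pairs. Hence $|Y(q)|\le1/\varepsilon$.

By Lemma 6 with $B=A$, the hypothesis $q_e=\lim(\ell(e),A)$ is a name of $c$, and $e\cap N(A)\subseteq Y(q_e)$. Suppose that more than $a$ of the $i$ points of $e$ outside $c\setminus A$ lie in $N(A)$. Then $e$ can be specified by $q_e$, by $a+1$ points of $Y(q_e)$, and by $i-a-1$ further points. The number of such $e$ is therefore at most
$$\rho\,\varepsilon^{-(a+1)}n^{i-a-1}=o(\varepsilon n^i).$$
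Since at least $\varepsilon n^i$ concepts include $c\setminus A$, Claim 2 follows.

Now measure entropy in nats. Let $Z_1,\ldots,Z_k$ list a uniform concept in uniformly random order. For $1\le i<k$, the entropy $\mathrm H(Z_{k-i+1}\mid Z_1,\ldots,Z_{k-i})$ is the average, over $c$ and $A$, of the entropy of the point $v$ in Claim 2. Give weight $1$ to the points of $P(c,A)$ and weight $\lambda$ to all others. Gibbs' inequality yields
$$\mathrm H(v)\le\ln\bigl(|P(c,A)|+\lambda n\bigr)+\Pr[v\notin P(c,A)]\ln(1/\lambda).$$
Average this using the concavity of $\ln$, and sum over $i$. Since $\mathrm H(Z_1)\le\ln n$ and $\mathrm H(Z_1,\ldots,Z_k)=\ln(k!\,|\mathcal C|)$, we obtain
$$\frac{k!\,|\mathcal C|}{n^k}\le(1+o(1))\,\lambda^{-\theta}\prod_{i=1}^{k-1}(p_i+\lambda).\tag{5}$$

Pair the factors $i$ and $k-i$ for $i<k/2$. The function $(p+\lambda)(1-p+\lambda)$ is strictly increasing on $[0,1/2]$. So, by Claim 1, each pair contributes at most $(i/k+\lambda)(1-i/k+\lambda)$. For even $k$, the middle factor is at most $1/2+\lambda$. This proves (a).

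For (b), take any subsequence along which each $p_i$ converges, say to $p_i^*$. Here $\theta=0$. Taking limits in (5) and then letting $\lambda\to0$ gives
$$\prod_{i=1}^{k-1}p_i^*\ge\frac{k!}{k^k}=\prod_{i=1}^{k-1}\frac ik.$$
The same pairing, with $\lambda=0$, forces $p_1^*=1/k$. Thus $p_1\to1/k$. Since $P(c,\{x\})\subseteq N(c\setminus\{x\})$, assertion (b) follows by averaging. ∎

With sublinear redundancy, the attribute learner is therefore asymptotically optimal. In fact, it is exactly optimal.

**Theorem 10.** *For every $k\ge2$, there are $\delta>0$ and $n_0$ with the following property. If a $k$-uniform class $\mathcal C$ on $n\ge n_0$ points is identified with redundancy at most $\delta n$, then $|\mathcal C|\le t_k(n)$. Equality holds iff $\mathcal C$ is a balanced attribute class.*

*Proof.* Otherwise, there is a sequence of classes with $n\to\infty$, redundancy $o(n)$ and $|\mathcal C|\ge t_k(n)$, none of which is a balanced attribute class. We use a standard stability argument, whose last step follows Liu [14, Section 4].

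The degree of a point is the number of concepts containing it. The excess of a class on $m$ points is its size minus $t_k(m)$. Fix $\eta>0$. While the current class, on $m$ points, has a point of degree less than $(1-\eta)(m/k)^{k-1}$, delete this point and the concepts containing it.

Since $t_k(m)-t_k(m-1)=(1+o(1))(m/k)^{k-1}$, each deletion with $m\ge n/2$ raises the excess by $\Omega(n^{k-1})$. If the process reached $m=\lceil n/2\rceil$, the excess would be $\Omega(m^k)$. This contradicts Lemma 9(a) with $a=0$ and small $\lambda$.

As this holds for every fixed $\eta$, we may let $\eta\to0$ slowly. We arrive at a class $\mathcal D$ on $m\ge n/2$ points in which all degrees are at least $(1-o(1))u^{k-1}$, where $u=m/k$. Moreover, $|\mathcal D|\ge t_k(m)$, with strict inequality if a point was deleted. It suffices to show that $\mathcal D$ is a subclass of an attribute class. For then nothing was deleted, and $\mathcal C=\mathcal D$ is a balanced attribute class.

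All notation now refers to $\mathcal D$. By cancellativity, we have:

(∗) If $T\cup\{v\}$ and $T\cup\{w\}$ are distinct concepts, then no concept contains both $v$ and $w$.

Take $c=\{x_1,\ldots,x_k\}$ from Lemma 9(b), and put $W_i=N(c\setminus\{x_i\})$. By (∗), each concept has at most one point in each $W_i$. The $W_i$ are disjoint, since a point of $W_i\cap W_j$ would yield two concepts with symmetric difference $\{x_i,x_j\}\subseteq c$. Hence the set $W_0$ of remaining points has size $o(m)$. All concepts avoiding $W_0$ are transversals of $W_1,\ldots,W_k$, so $\prod_{i\ge1}|W_i|\ge(1-o(1))u^k$. Consequently, $|W_i|=(1+o(1))u$ for $1\le i\le k$.

Let $K_i$ be the set of transversals of the $k-1$ sets $W_j$ with $j\notin\{0,i\}$. Then $|K_i|=(1+o(1))u^{k-1}$. For a point $z$, put $L_i(z)=\{T\in K_i\mid T\cup\{z\}\in\mathcal D\}$. Only $o(u^{k-1})$ concepts contain both $z$ and a point of $W_0\setminus\{z\}$. Therefore, uniformly in $z$,
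$$\sum_{i=1}^k|L_i(z)|\ge(1-o(1))u^{k-1}.\tag{6}$$

If $w\in W_i$ with $i\ge1$, only $L_i(w)$ can be non-empty, so $|L_i(w)|\ge(1-o(1))|K_i|$. If $z\in W_0$, choose $i$ with $|L_i(z)|\ge u^{k-1}/(2k)$. Then $L_i(z)$ meets $L_i(w)$ for every $w\in W_i$. By (∗), no concept contains both $z$ and a point of $W_i$. Thus $L_j(z)=\emptyset$ for $j\ne i$, and (6) gives $|L_i(z)|\ge(1-o(1))|K_i|$.

Add each $z\in W_0$ to the part $W_i$ chosen for it. Any two points $v,w$ of the enlarged $i$th part satisfy $L_i(v)\cap L_i(w)\neq\emptyset$. By (∗), they lie in no common concept. Hence every concept of $\mathcal D$ is a transversal of the enlarged parts. ∎

Redundancy $n^a$ is enough to code $a$ examples into a hypothesis. The next result limits what this can achieve.

**Theorem 11.** *Let $k\ge2$ and $1\le a\le k$ be integers, and let $n$ be sufficiently large. Every $k$-uniform class on $n$ points that is identified with redundancy at most $n^a$ has at most*
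$$\exp\bigl(a\,(2+\ln(k/a))^2\bigr)\,(n/k)^k$$
*members.*

*Proof.* Apply Lemma 9(a) with $\lambda=a/k$, and put $L=\ln(k/a)$. Then $\theta\le a(1+L)$, so $\lambda^{-\theta}\le\exp(aL+aL^2)$. Moreover,
$$\prod_{i=1}^{k-1}\frac{i+a}k=\binom{k+a-1}a\frac{k!}{k^k}\le\exp\bigl(a(1+\ln2+L)\bigr)\frac{k!}{k^k}.$$
Since $1+\ln2+2L+L^2<(2+L)^2$, the assertion follows. ∎

Thus an optimal learner has to code a constant fraction of a whole concept.

**Corollary 12.** *Let $k$ be sufficiently large and let $n\ge n_0(k)$. Every largest $k$-uniform class on $n$ points in $It^vTxt$ requires redundancy greater than $n^{\lfloor k/200\rfloor}$, and it is identifiable with redundancy at most $2n^k$.*

*Proof.* By Theorem 2, Proposition 2(b) and Stirling's formula, the class has at least $\exp((1-\ln2)k-O(\ln k))\,(n/k)^k$ members. Here $1-\ln2>0.30$. For $a=\lfloor k/200\rfloor$ and large $k$, the exponent in Theorem 11 is less than $0.27k$. The upper bound follows from Theorem 2 and $2^k\binom nk\le2n^k$. ∎

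Table 1 collects the bounds.

| Concepts | Redundancy | Maximum size of a learnable class |
|---|---|---|
| arbitrary | unrestricted | $(3/2)^{n-O(\log n)}$ |
| arbitrary | at most $2^{n/200}$ | between $3^{\lfloor n/3\rfloor}$ and $\gamma^n$, where $\gamma<3/2$ |
| size $k$ | unrestricted | at least $\exp((1-\ln 2)k-O(\ln k))\,(n/k)^k$ |
| size $k$ | at most $n^a$ | at most $\exp(a(2+\ln(k/a))^2)\,(n/k)^k$ |
| size $k$ | at most $\delta n$ | exactly $t_k(n)$ |

Table 1. Learning from arbitrary initial hypotheses on $n$ points, for large $n$

## 5 Conclusions

Over a finite domain, the only obstacle to learning from arbitrary initial hypotheses is that an old hypothesis may hide the difference between two concepts. The learnable classes are exactly the cancellative ones, so learnability of an explicitly listed class is decidable in polynomial time.

An arbitrary initial hypothesis does not make coding useless. A learner cannot tell whether its apparent convergence is final or whether a text for another concept has already begun. Its hypothesis must therefore keep a record of its past. For concepts of a fixed size, no learner with sublinear redundancy does better than overwriting attribute values, and the growth rate $3/2$ requires $\Theta(n)$ bits of code.

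Two quantitative questions remain open. We have not determined the growth rate for redundancy 1. It is at least $3^{1/3}$ and less than $3/2$, and the value $3^{1/3}$ would restore the growth rate conjectured by Erdős and Katona for learners without synonyms. Nor do we know whether, for some $k$, redundancy $O(n)$ already suffices to exceed $t_k(n)$.
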